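# Fixed Sparsity Patterns Limit Robust and Computation-Aware Gaussian Processes: Variance Lower Bounds for Matérn Kernels and i.i.d. Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust computation-aware Gaussian processes (RCaGPs) compress $n$ observations into $i$ linear projections, called actions, and report the lost information as extra posterior variance. For speed, the positions of the nonzero entries of the action matrix are fixed in advance, and only their values are learned. We study the cost of this choice for Matérn-$\nu$ kernels, bounded weights, and i.i.d. inputs whose density on $[0,1]^d$ is bounded above and below. With $\alpha=1+2\nu/d$, the exact posterior has average variance of order $n^{-(\alpha-1)/\alpha}$. For the block pattern used in practice, the best attainable variance stalls at order $n^{-(\alpha-1)/(\alpha+1)}$ throughout $n^{1/(\alpha+1)}\le i\le n^{\alpha/(\alpha+1)}/\log n$, and the exact rate requires order $n$ actions. Strictly inside this range, extra actions do not even improve the leading constant of the expected weight-averaged variance, which we identify. Every data-independent pattern with polylogarithmically many entries per row obeys the same lower bound up to logarithms. If $\nu\ge d/2$, a data-independent pattern that attains the exact rate with order $n^{1/\alpha}$ actions must be dense up to a factor $\log^3 n$. In contrast, blocks formed after sorting the inputs by location attain that rate with order $n^{1/\alpha}$ actions. The lower bounds on rates hold for all responses and all learned values. The upper bounds and the constant hold under i.i.d. outlier contamination with a fixed weight function.

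## 1 Introduction

Gaussian process (GP) regression is valued for its error bars, but exact inference is expensive and sensitive to outliers. The RCaGP of Sinaga, Martinelli and Kaski [1] addresses both problems. It down-weights suspicious observations as in robust conjugate GPs [2], and it conditions on a few projections of the data as in computation-aware GPs [3, 4]. Its variance is never smaller than that of the exact robust posterior, and [1] interprets this variance as a worst-case error.

That guarantee is one-sided: it does not say how wide the error bars must be. The answer depends on the action matrix. Following [4], RCaGP cuts the data into $i$ consecutive blocks and learns one projection per block. The choice of $i$ is left to the user, which [1] lists as a limitation. Since there is one trainable value per observation, one might expect a better optimizer or a few more actions to close the gap to the exact posterior. We show that for i.i.d. inputs they cannot, because the gap comes from the positions of the nonzero entries.

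**Contributions.** We consider Matérn kernels, bounded weights and i.i.d. inputs on a cube; Section 3.2 gives the precise assumptions. In this setting, this work

1. **(Theoretical, blocks)** determines the smallest average variance attainable with block actions, up to a logarithm near one critical value of $i$. The variance has a long plateau, on whose interior we find the exact constant for a weighted average.
2. **(Theoretical, arbitrary patterns)** proves a lower bound for every sparsity pattern chosen independently of the data, including patterns with overlapping columns. It is tight up to logarithms when rows have polylogarithmically many entries.
3. **(Methodological)** shows that, under i.i.d. contamination, sorting the data before forming the blocks makes them rate-optimal among all matrices with $i$ columns, dense ones included.

## 2 Background

**Robust conjugate GP.** Take data $(x_j,y_j)_{j\le n}=(X,y)$, a prior $\mathcal{GP}(m,k)$ with kernel matrix $K$, and noise variance $\sigma^2$. RCGP [2] assigns the weights
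$$w_j=\beta\big(1+(y_j-m(x_j))^2/c^2\big)^{-1/2}$$
and replaces the noise covariance by
$$D=\sigma^2J_w=\operatorname{diag}(D_j),\qquad D_j=\sigma^4/(2w_j^2).$$
With $\tilde K=K+D$, its representer weights are $\hat v=\tilde K^{-1}(y-m_w)$. Here $m_w$ is a corrected prior mean whose form we will not need.

**Robust computation-aware GP.** Given actions $S\in\mathbb R^{n\times i}$ with $i\le n$, let $\tilde C_i=S(S^\top\tilde KS)^{-1}S^\top$. The RCaGP posterior [1] is the GP with mean and covariance
$$\hat\mu_i(x)=m(x)+k_x^\top\tilde C_i(y-m_w),\qquad \hat k_i(x,x')=k(x,x')-k_x^\top\tilde C_ik_{x'},$$
where $k_x=(k(x,x_j))_{j\le n}$. We allow rank-deficient $S$ by using the pseudo-inverse. The posterior depends on $S$ only through its column space $\operatorname{col}S$. Taking $S=I$ gives RCGP, and taking $D=\sigma^2I$ gives the covariance of the computation-aware GP (CaGP) of [3, 4].

## 3 Actions with a Fixed Sparsity Pattern

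Section 3.1 defines the quantity we bound, Section 3.2 lists the assumptions, and Section 3.3 explains why the bounds concern the variance.

### 3.1 Best attainable variance

A *pattern* $\mathcal P$ is a family of sets $N_1,\dots,N_n\subseteq\{1,\dots,i\}$. We write $S\in\mathcal P$ if $S_{jb}=0$ whenever $b\notin N_j$. The pattern is *fixed* if it is chosen independently of the data. A random pattern is covered by conditioning on it.

For $i$ dividing $n$, the *block pattern* of [1, Section 3.3] supports column $b$ on the $b$-th run $B_b$ of $n/i$ consecutive indices. We study
$$\mathcal V(S)=\int_{[0,1]^d}\hat k_i(x,x)\,dx,\qquad \mathcal V^\star(\mathcal P)=\inf_{S\in\mathcal P}\mathcal V(S).$$
The infimum is taken after seeing all the data. A lower bound on $\mathcal V^\star$ therefore applies to every training objective and every optimizer.

### 3.2 Assumptions

- **(A1)** The inputs are i.i.d. on $[0,1]^d$ with density in $[\pi_-,\pi_+]\subset(0,\infty)$. The kernel is stationary with spectral density $\gamma(\xi)\asymp(1+|\xi|^2)^{-\nu-d/2}$ for some $\nu>0$, as for Matérn-$\nu$. We put $\alpha=1+2\nu/d$.
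- **(A2)** $D_j\ge\tau^2>0$ for all $j$.
- **(A3)** The pairs $(x_j,D_j)$ are i.i.d., and $\Pr(D_j\le\bar\tau^2\mid x_j)\ge\eta$ for constants $\bar\tau<\infty$ and $\eta>0$.

RCaGP satisfies (A2) for all responses, with $\tau^2=\sigma^4/(2\beta^2)$. It satisfies (A3) for a fixed weight function under i.i.d. Huber contamination of $y=f_0(x)+\text{Gaussian noise}$, provided $f_0-m$ is bounded. Any contamination rate below one and any outlier distribution are allowed.

The constants in $\lesssim,\gtrsim,\asymp$ depend only on $d$, $\nu$ and the constants above, unless stated otherwise. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $i$ and the pattern.

The lower bounds on rates use only (A1) and (A2), and they hold on events that depend only on $X$. They hold simultaneously for all $D$ and all kernels that satisfy these assumptions with the same constants. They thus cover any prior mean, any threshold $c$, and hyperparameters learned within a fixed compact subset of $(0,\infty)$.

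### 3.3 Why the variance

The posterior mean admits no comparable bound when the actions may use $y$. If column $b$ is the restriction of $\hat v$ to $B_b$, then $\hat v\in\operatorname{col}S$, and $\hat\mu_i$ equals the RCGP mean. What a pattern restricts is the accuracy that the posterior can certify. For CaGP with actions that depend only on $X$, $\mathcal V(S)$ is also the Bayes risk of the best estimator based on $S^\top y$.

## 4 Theoretical Analysis

Propositions 4.1 and 4.2 treat the block pattern, and Proposition 4.3 treats all fixed patterns. The benchmark is the exact RCGP posterior, whose average variance has order $n^{-(\alpha-1)/\alpha}$ under (A1)–(A3); this is the case $i=n$ of Proposition 5.1 below.

**Proposition 4.1.** *Let $\mathcal P$ be the block pattern and*
$$R=\min\big\{i,\ \max\{n^{1/(\alpha+1)},\ i^{1/\alpha}\}\big\}.$$

*(a) Under (A1)–(A2), with high probability $\mathcal V^\star(\mathcal P)\gtrsim R^{1-\alpha}/\log n$. The factor $\log n$ can be dropped if $i\le n^{\alpha/(\alpha+1)}/\log n$. It can also be dropped if $i\ge n^{\alpha/(\alpha+1)+\delta}$ for a fixed $\delta>0$, with a constant depending on $\delta$.*

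*(b) Under (A1)–(A3), with high probability $\mathcal V^\star(\mathcal P)\lesssim R^{1-\alpha}$.*

There are three regimes. Up to $i=n^{1/(\alpha+1)}$, blocks match the rate of dense actions. From there to $i=n^{\alpha/(\alpha+1)}$, the variance stays at $n^{-(\alpha-1)/(\alpha+1)}$. Beyond that, it has the order obtained by keeping $i$ observations and discarding the rest.

To see why, divide the cube into $r$ cells. A block is scattered over all cells, and its single action can collect no more information than the points in its fullest cell provide. Hence about $n/r+i$ observations are effectively retained, whereas resolving $r$ cells takes about $r^\alpha$. Full proofs are in Appendices B and D.

The plateau is flat even at the level of constants. Define the measure $\mu(A)=\mathbb E[\mathbf 1\{x_1\in A\}/D_1]$ and let $\mathcal V_\mu(S)=\int\hat k_i(x,x)\,\mu(dx)$. This weighting is the population analogue of the term $\operatorname{tr}(D^{-1}\hat k_i(X,X))/n$ in the RCaGP training objective. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $k$ on $L^2(\mu)$, and set
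$$\mathcal W(B)=\min\Big\{\sum_\ell(\lambda_\ell^{-1}+t_\ell)^{-1}:\ t_\ell\ge0,\ \sum_\ell t_\ell\le B\Big\}.$$

**Proposition 4.2.** *Assume (A1)–(A3), with the kernel and the law of $(x_1,D_1)$ not depending on $n$. Let $\mathcal P$ be the block pattern, with $i/n^{1/(\alpha+1)}\to\infty$ and $i\log n/n^{\alpha/(\alpha+1)}\to0$. Then*
$$\mathbb E\inf_{S\in\mathcal P}\mathcal V_\mu(S)=(1+o(1))\,\mathcal W(n).$$
*If $\lambda_\ell\sim\Lambda\ell^{-\alpha}$, then*
$$\mathcal W(n)\sim\frac{\alpha}{\alpha-1}\,\Lambda^{2/(\alpha+1)}\Big(\frac{\alpha}{(\alpha+1)n}\Big)^{(\alpha-1)/(\alpha+1)}.$$

The leading term does not involve $i$, and the outliers enter only through $\mu$. The proof is in Appendix E.

One could try to escape the plateau with banded, overlapping or random patterns. The next result limits all of them at once.

**Proposition 4.3.** *Let $1\le\Delta\le i$ be an integer and*
$$R_\Delta=\min\big\{i,\ n^{1/\alpha},\ \max\{(n\Delta)^{1/(\alpha+1)},\ (i\Delta)^{1/\alpha}\}\big\}.$$

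*(a) Under (A1)–(A2), every fixed pattern with $\max_j|N_j|\le\Delta$ satisfies, with high probability,*
$$\mathcal V^\star(\mathcal P)\gtrsim R_\Delta^{1-\alpha}/\log^3n .$$

*(b) Under (A1)–(A3), some such pattern satisfies $\mathcal V^\star(\mathcal P)\lesssim\bar R_\Delta^{1-\alpha}$ with high probability. Here $\bar R_\Delta$ is $R_\Delta$ with $(i\Delta)^{1/\alpha}$ replaced by $i^{1/\alpha}$.*

The two bounds agree up to logarithms if $\Delta$ is polylogarithmic in $n$, or if $i^{\alpha+1}\Delta\le n^\alpha$.

Part (a) is the main technical result. Overlapping columns can cancel, so $\operatorname{col}S$ can contain vectors whose supports do not resemble the pattern. A union bound over $S$ also fails, since $S$ can have more free parameters than there are observations. In Appendix C we instead pass to a dual family of $i$ vectors in $\mathbb R^r$, shorten them with a Gaussian projection, and count the sign patterns of the resulting polynomial conditions.

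The same arguments bound posterior contraction and the cost of matching the exact posterior.

**Corollary 4.4.** *Assume (A1)–(A2).*

*(a) On the events of Propositions 4.1(a) and 4.3(a), the following holds for every $S\in\mathcal P$. Any $L^2$ ball whose squared radius is at most a small constant times the stated lower bound has posterior mass at most $e^{-R/4}$, respectively $e^{-R_\Delta/4}$.*

*(b) Fix $M>0$ and let $n$ be large. Suppose that $\mathcal V^\star(\mathcal P)\le Mn^{-(\alpha-1)/\alpha}$ with probability at least $1/2$. If $\mathcal P$ is the block pattern, then $i\gtrsim n$. If $\mathcal P$ is any fixed pattern with $N=\sum_j|N_j|\ge n$ entries, then*
$$N\gtrsim n\cdot\min\Big\{\frac{n^{1/\alpha}}{\log n},\ \frac{n}{i\log^3n}\Big\}.$$
*The constants in (b) depend on $M$.*

Part (a) holds wherever the ball is centred, so an accurate mean does not restore fast contraction. In part (b), take $\nu\ge d/2$ and $i\asymp n^{1/\alpha}$. Then $N\gtrsim ni/\log^3n$, so the matrix must be nearly dense.

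## 5 Location-sorted Blocks

The lower bounds use the independence between the pattern and the inputs. This suggests a simple change: lay a regular grid on the cube, list the observations cell by cell, and only then cut the list into $i$ equal blocks. The number of trainable values stays the same.

**Proposition 5.1.** *Under (A1)–(A2), every $S\in\mathbb R^{n\times i}$ satisfies*
$$\mathcal V(S)\gtrsim\min\{i,n^{1/\alpha}\}^{1-\alpha}.$$
*Under (A1)–(A3), let $i$ divide $n$ and sort the data on a suitable grid with $\asymp\min\{i,n^{1/\alpha}\}$ cells. Then, with high probability, some block matrix $S$ with entries in $\{0,1\}$ satisfies*
$$\sup_x\hat k_i(x,x)\lesssim\min\{i,n^{1/\alpha}\}^{1-\alpha}.$$

Each of these actions sums the observations in its block whose weights are not too small. The proof is in Appendix D. Table 1 evaluates the exponents for the kernel used in [1].

**Table 1. Rates for the Matérn-5/2 kernel, ignoring logarithms.** Unsorted blocks need order $n$ actions to reach the exact rate.

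| $d$ | Plateau range of $i$ | Plateau variance | Exact variance | Sorted blocks needed |
|---|---|---|---|---|
| 1 | $n^{1/7}$ to $n^{6/7}$ | $n^{-5/7}$ | $n^{-5/6}$ | $n^{1/6}$ |
| 5 | $n^{1/3}$ to $n^{2/3}$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{1/2}$ |
| 10 | $n^{2/5}$ to $n^{3/5}$ | $n^{-1/5}$ | $n^{-1/3}$ | $n^{2/3}$ |

## 6 Related Work

**Computation-aware and sparse GPs.** Stankewitz and Szabó [5] prove minimax contraction rates for dense eigenvector, Lanczos and conjugate gradient actions. They also note that a badly chosen policy can be inconsistent. Lower bounds for variational GPs [6, 7] restrict the number of inducing variables, and our term $i^{1-\alpha}$ is of this known type. We know of no earlier lower bound that accounts for the sparsity of learned GP actions. Hoxha and Paulin [8] choose blocks geometrically for a different purpose, namely to tighten a log-determinant term in a variational bound.

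**Distributed nonparametric estimation** is the closest precedent for Proposition 4.1. The plateau exponent appears in the work of Zhu and Lafferty [9] and of Szabó and van Zanten [10]. With logarithmically many bits per machine, the rates of Yuan, Guo and Huang [11] show all three of our exponents, and their proof also uses balls and bins. In those models, messages are finite bit strings computed from local data, and the receiver does not see the inputs. Here the messages are real numbers, their coefficients may depend on the entire dataset, and all inputs are known, so those bounds do not apply. The overlapping patterns of Proposition 4.3 have no counterpart there. The allocation problem defining $\mathcal W$ is classical in the design of noisy linear measurements [12].

**Learned sketches.** Learning the values of a sparse sketch on a fixed pattern goes back to [13]. Li et al. [14] show that learning the positions helps in low-rank approximation on particular input distributions. Bartlett, Indyk and Wagner [15] count sign patterns to obtain generalization bounds for learned sketches. The idea of projecting to low dimension before counting comes from the study of margins [16]. We apply it to subspaces, at every scale of correlation.

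## 7 Conclusion

For Matérn kernels and i.i.d. inputs, fixing a very sparse action pattern in advance costs a polynomial factor in posterior variance whenever $i$ is polynomially larger than $n^{1/(\alpha+1)}$ and polynomially smaller than $n$. Training the values cannot remove this factor, but choosing the positions from the inputs can.

**Limitations.** The results are asymptotic for fixed $d$, and we report no experiments. They do not cover the adaptively chosen inputs of Bayesian optimization, or data already stored in spatial order. The upper bounds show that good actions exist, not that gradient training finds them. A logarithmic gap remains near $i=n^{\alpha/(\alpha+1)}$. We do not know whether the factor $\Delta$ in the term $(i\Delta)^{1/\alpha}$ is necessary.

---

# Supplementary Material

The appendices contain the following proofs.

- Appendix A reduces the lower bounds to a count of retained observations.
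- Appendix B proves Proposition 4.1(a).
- Appendix C proves Proposition 4.3(a) and Corollary 4.4.
- Appendix D proves the upper bounds and Proposition 5.1.
- Appendix E proves Proposition 4.2.

## A Variance and Retained Observations

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $[0,1]^d$. By (A1), its norm is equivalent to the Sobolev norm of order $\nu+d/2$ [17, Chapter 10]. We write $\Pi_W$ for the orthogonal projector onto a subspace $W$, or onto the column space of a matrix $W$. Variances are taken under the RCaGP posterior.

**Lemma A.1.** *Let $F$ be a point evaluation or integration against an $L^2$ function, with representer $k_F\in\mathcal H$. Then*
$$\operatorname{Var}F(f)=\min_{a\in\operatorname{col}S}\Big\{\Big\|k_F-\sum_ja_jk(\cdot,x_j)\Big\|_{\mathcal H}^2+a^\top Da\Big\}.\tag{S1}$$
*Moreover, for every nonzero $h\in\mathcal H$,*
$$\operatorname{Var}F(f)\ge\frac{F(h)^2}{\|h\|_{\mathcal H}^2+\|\Pi_{D^{1/2}S}\,D^{-1/2}h(X)\|^2}.\tag{S2}$$

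*Proof:* The objective in (S1) equals $\|k_F\|_{\mathcal H}^2-2a^\top k_F(X)+a^\top\tilde Ka$. Its minimum over $\operatorname{col}S$ is $\|k_F\|_{\mathcal H}^2-k_F(X)^\top\tilde C_ik_F(X)$, which is the variance. For $a\in\operatorname{col}S$,
$$F(h)=\Big\langle k_F-\sum_ja_jk(\cdot,x_j),h\Big\rangle_{\mathcal H}+(D^{1/2}a)^\top\Pi_{D^{1/2}S}\,D^{-1/2}h(X).$$
Cauchy–Schwarz at the minimizing $a$ gives (S2), a Gaussian form of the van Trees inequality. ∎

Call $r$ a *grid size* if $r=q^d$ for an integer $q\ge1$. Every number at least one is within a factor $2^d$ of a grid size on either side. Split the cube into $r$ congruent cells, and let $\ell_j$ be the cell containing $x_j$. The $\ell_j$ are i.i.d., and each value has probability at most $\pi_+/r$.

Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. Define the number of *retained observations* by
$$T_r=\sup\|\Pi_S\Psi\|_F^2 .$$
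The supremum is over $S\in\mathcal P$ and over matrices $\Psi\in\mathbb R^{n\times r}$ whose $j$-th row is $\psi_je_{\ell_j}^\top$ with $|\psi_j|\le1$. Clearly $T_r\le n$.

**Lemma A.2.** *Assume (A1)–(A2) and fix $\kappa\ge1$. Suppose that $r\ge2i$ or $T_r\le\kappa r^\alpha$. Then there is a constant $c_\kappa>0$ such that, for all $S\in\mathcal P$:*

- *$\mathcal V(S)\ge c_\kappa r^{1-\alpha}$;*
- *every $L^2$ ball of squared radius at most $c_\kappa r^{1-\alpha}$ has posterior mass at most $e^{-r/4}$.*

*Proof:* Fix $\phi\in C_c^\infty((0,1)^d)$ with $\|\phi\|_2=1$. Let $\phi_\ell$ be the translate of $r^{1/2}\phi(q\,\cdot)$ supported in cell $\ell$. These functions are orthonormal in $L^2$, and $\|\phi_\ell\|_{\mathcal H}^2\lesssim q^{2\nu+d}=r^\alpha$.

Let $\Gamma$ be the posterior covariance of $(\langle f,\phi_\ell\rangle_{L^2})_{\ell\le r}$. Put $\Phi=(\phi_\ell(x_j))_{j,\ell}$ and $A=A_0+A_1$, where
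$$A_0=(\langle\phi_\ell,\phi_{\ell'}\rangle_{\mathcal H})_{\ell,\ell'},\qquad A_1=\Phi^\top D^{-1/2}\,\Pi_{D^{1/2}S}\,D^{-1/2}\Phi .$$
For $u\in\mathbb R^r$, apply (S2) with $F=\langle\cdot,\sum_\ell u_\ell\phi_\ell\rangle_{L^2}$ and $h=\sum_\ell(A^{-1}u)_\ell\,\phi_\ell$. This gives $\Gamma\succeq A^{-1}$.

We have $\operatorname{tr}A_0\lesssim r^{1+\alpha}$ and $\operatorname{rank}A_1\le i$. Also $D^{1/2}S\in\mathcal P$, and $D^{-1/2}\Phi$ equals $r^{1/2}\|\phi\|_\infty\tau^{-1}$ times an admissible $\Psi$. Hence $\operatorname{tr}A_1\lesssim rT_r$.

If $T_r\le\kappa r^\alpha$, Markov's inequality shows that at least $3r/4$ eigenvalues of $A$ are $\lesssim\kappa r^\alpha$. If $r\ge2i$, it shows this for $A_0$, and interlacing leaves at least $3r/4-i\ge r/4$ such eigenvalues for $A$.

In both cases $\Gamma$ has $s=\lceil r/4\rceil$ eigenvalues that are at least some $v\gtrsim r^{-\alpha}/\kappa$. Bessel's inequality gives $\mathcal V(S)\ge\operatorname{tr}\Gamma\ge sv$.

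Along the corresponding $s$ orthonormal directions, the posterior density is at most $(2\pi v)^{-s/2}$. A ball of radius $\varepsilon$ in $\mathbb R^s$ has volume at most $(2\pi e\varepsilon^2/s)^{s/2}$. So an $L^2$ ball of radius $\varepsilon$ has mass at most $(e\varepsilon^2/(sv))^{s/2}$. This is at most $e^{-s}$ when $\varepsilon^2\le e^{-3}sv$. ∎

## B Lower Bound for Blocks

**Lemma B.1.** *Assume (A1). For the block pattern, a grid size $r\le n$ and any $\theta>0$, with probability at least $1-1/n$,*
$$T_r\le\big(2i\log n+\pi_+e^\theta n/r\big)/\theta .$$

*Proof:* Let $n_{b\ell}$ count the points of block $b$ in cell $\ell$. After normalization, the nonzero columns $s_b$ of $S$ are orthonormal. By Cauchy–Schwarz,
$$\|\Psi^\top s_b\|^2=\sum_\ell\Big(\sum_{j\in B_b:\,\ell_j=\ell}\psi_js_{jb}\Big)^2\le\max_\ell n_{b\ell}.$$
Thus $T_r\le\sum_b\max_\ell n_{b\ell}$. The terms are independent, and
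$$\mathbb Ee^{\theta\max_\ell n_{b\ell}}\le\sum_\ell\mathbb Ee^{\theta n_{b\ell}}\le r\exp(\pi_+e^\theta|B_b|/r).$$
Markov's inequality gives $\theta T_r\le i\log r+\pi_+e^\theta n/r+\log n$ with probability at least $1-1/n$. ∎

**Proof of Proposition 4.1(a).** If $R=i$, apply Lemma A.2 with the smallest grid size $r\ge2i$.

Otherwise, take the smallest grid size $r\ge\max\{n^{1/(\alpha+1)},(i\log n)^{1/\alpha}\}$. Then $R\le r\lesssim R\log^{1/\alpha}n$, and $r\le n$ for large $n$. Lemma B.1 with $\theta=1$ gives $T_r\lesssim r^\alpha$, so Lemma A.2 applies. When $i\le n^{\alpha/(\alpha+1)}/\log n$, we have $r\asymp R$ and no logarithm is lost.

If $i\ge n^{\alpha/(\alpha+1)+\delta}$, take instead the smallest grid size $r\ge i^{1/\alpha}=R$. Then
$$n/r\le i\cdot n\,i^{-(\alpha+1)/\alpha}\le i\,n^{-\delta}.$$
The choice $\theta=\delta\log n$ gives $T_r\lesssim i/\delta\le r^\alpha/\delta$, and Lemma A.2 applies again. ∎

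## C Lower Bound for Arbitrary Fixed Patterns

We use two published results.

- **Gaussian matrices** [18, Theorem II.13]. A $p\times L$ matrix with i.i.d. standard normal entries has operator norm above $\sqrt p+\sqrt L+u$ with probability at most $e^{-u^2/2}$.
- **Warren's bound**, in the form of [19, Theorem 8.3]. Let $P_1,\dots,P_M$ be real polynomials of degree at most $g$ in $v\le M$ variables. Then $(\mathbf 1\{P_1>0\},\dots,\mathbf 1\{P_M>0\})$ takes at most $2(2eMg/v)^v$ values.

**Lemma C.1.** *Assume (A1). Let $\mathcal P$ be fixed, let $\Delta\ge1$ be an integer, and let $n_\Delta$ be the number of rows with $|N_j|>\Delta$. For $n\ge2$ and a grid size $r\le n$, with probability at least $1-1/n$,*
$$T_r\le n_\Delta+C\Delta\log n\,\big(n/r+i\log^2n\big),$$
*where $C$ depends only on $\pi_+$.*

*Proof:*

**Step 1: pass to dual vectors.** Write $\Pi_S\Psi=SU$, where $U\in\mathbb R^{i\times r}$ has rows $u_1,\dots,u_i$. Row $j$ of $SU$ lies in $W_j(U)=\operatorname{span}\{u_b:b\in N_j\}$. Put
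$$t_j(U)=\|\Pi_{W_j(U)}e_{\ell_j}\|^2\in[0,1].$$
Row $j$ of $\Psi-SU$ has squared norm at least $\psi_j^2(1-t_j(U))$. Therefore
$$\|\Pi_S\Psi\|_F^2=\|\Psi\|_F^2-\|\Psi-SU\|_F^2\le\sum_jt_j(U).$$
The rows with $|N_j|>\Delta$ contribute at most $n_\Delta$. From now on, $j$ ranges over the other rows.

For $t\in(0,1]$, let $M_t=\max_U\#\{j:t_j(U)\ge t\}$. We will show that, with probability at least $1-4n^{-4}$,
$$t\,M_t\lesssim\Delta\,(n/r+i\log^2n).\tag{S3}$$

**Step 2: project, so that each row has a short list of cells.** Set
$$L=\lceil144\Delta/t\rceil,\qquad p=\lceil2L\log(4r)\rceil.$$
Let $G\in\mathbb R^{p\times r}$ have i.i.d. $N(0,1/p)$ entries, independent of the data, and columns $g_1,\dots,g_r$. For $U'\in\mathbb R^{i\times p}$ with rows $u_b'$, define $W_j(U')$ as above and
$$\mathcal L_j(U')=\{\ell:\ \|\Pi_{W_j(U')}g_\ell\|^2>t/16\}.$$

Call $G$ *good* if every submatrix of $L$ columns has operator norm at most $3$. Take $u=\sqrt p$ in the Gaussian bound and use a union bound. This shows that $G$ fails to be good with probability at most $r^Le^{-p/2}\le1/4$.

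If $G$ is good, then $|\mathcal L_j(U')|<L$ for all $j$ and $U'$. Indeed, since $\dim W_j(U')\le\Delta$, the squared projections of any $L$ columns sum to at most $9\Delta\le Lt/16$.

**Step 3: the projection keeps many rows.** Let $M_t'=\max_{U'}\#\{j:\ell_j\in\mathcal L_j(U')\}$. Fix the data, and suppose that some $U$ has $t_j(U)\ge t$ on a set of $M$ rows.

For such a row, choose a unit vector $z\in W_j(U)$ with $\langle z,e_{\ell_j}\rangle\ge\sqrt t$. The variable $\langle Gz,g_{\ell_j}\rangle$ has mean at least $\sqrt t$ and variance at most $2/p$. By Chebyshev's inequality, it is below $\sqrt t/2$ with probability at most $8/(pt)\le1/36$. By Markov's inequality, $\|Gz\|^2\ge4$ with probability at most $1/4$. Since $Gz\in W_j(UG^\top)$, we get
$$\Pr_G\big(\ell_j\in\mathcal L_j(UG^\top)\big)\ge2/3.$$

The expected number of failures among the $M$ rows is thus at most $M/3$. With probability at least $1/2$, at least $M/3$ rows succeed. With probability at least $1/4$, this happens and $G$ is good. Integrating over the data gives
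$$\Pr(M_t\ge M)\le4\sup_{G\text{ good}}\ \Pr(M_t'\ge M/3\mid G).\tag{S4}$$

**Step 4: count the lists.** Fix a good $G$. Call $U'$ *generic* if the vectors $(u_b')_{b\in N_j}$ are linearly independent for each $j$. Generic matrices are dense because $p\ge\Delta$.

The membership $\ell\in\mathcal L_j(U')$ means that some combination $z=\sum_{b\in N_j}a_bu_b'$ satisfies $\langle z,g_\ell\rangle^2>(t/16)\|z\|^2$. With the coefficients held fixed, this strict inequality survives small perturbations of $U'$. Hence the maximum defining $M_t'$ is attained at a generic $U'$.

For generic $U'$, the Gram determinant formula for the distance to a subspace shows that $\ell\in\mathcal L_j(U')$ exactly when
$$\big(\|g_\ell\|^2-t/16\big)\det\operatorname{Gram}\big((u'_b)_{b\in N_j}\big)-\det\operatorname{Gram}\big((u'_b)_{b\in N_j},g_\ell\big)>0.$$
These are at most $nr$ polynomials of degree at most $2\Delta$ in $ip$ variables. By Warren's bound and $ip\ge\Delta$, generic matrices produce at most $2(4enr)^{ip}$ families of lists $(\mathcal L_j)_j$. If there are fewer polynomials than variables, the trivial bound $2^{ip}$ suffices. Crucially, this collection of families does not depend on the data.

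For one family, the number $Z$ of rows with $\ell_j\in\mathcal L_j$ is a sum of independent indicators with total mean at most $\pi_+nL/r$. Hence $\mathbb Ee^Z\le\exp(2\pi_+nL/r)$. Set
$$x=2\pi_+nL/r+C'ip\log n$$
with a large absolute constant $C'$. Markov's inequality and a union bound give $\Pr(M_t'\ge x\mid G)\le n^{-4}$. By (S4), $M_t\le3x$ with probability at least $1-4n^{-4}$. Since $L\lesssim\Delta/t$ and $p\lesssim L\log n$, this proves (S3).

**Step 5: sum over scales.** With $J=\lceil\log_2r\rceil$,
$$\sum_jt_j(U)\le n/r+\sum_{s=1}^J2^{1-s}M_{2^{-s}}.$$
Apply (S3) at these $J$ levels. The total failure probability is at most $4Jn^{-4}\le1/n$. ∎

**Proof of Proposition 4.3(a).** If $R_\Delta=i$, apply Lemma A.2 with the smallest grid size $r\ge2i$. If $R_\Delta=n^{1/\alpha}$, apply it with the smallest grid size $r\ge n^{1/\alpha}$, for which $T_r\le n\le r^\alpha$.

Otherwise, take the smallest grid size
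$$r\ge\max\{(n\Delta\log n)^{1/(\alpha+1)},\ (i\Delta\log^3n)^{1/\alpha}\}.$$
Then $R_\Delta\le r\lesssim R_\Delta\log^{3/\alpha}n$, so $r\le n$ for large $n$. Lemma C.1 with $n_\Delta=0$ gives $T_r\lesssim r^\alpha$, and Lemma A.2 finishes the proof. ∎

**Proof of Corollary 4.4.** Part (a) is the second claim of Lemma A.2, because every grid size chosen above is at least $R$, respectively $R_\Delta$.

For blocks in part (b), use Proposition 4.1(a) with $\delta=1/(2\alpha+2)$. For large $n$, the bound with the logarithm rules out $i<n^{\alpha/(\alpha+1)+\delta}$. In the remaining range, $\mathcal V^\star\gtrsim i^{-(\alpha-1)/\alpha}$, which forces $i\gtrsim n$.

For a general pattern, let $r$ be the smallest grid size above $(\epsilon n)^{1/\alpha}$. Choose $\epsilon=\epsilon(M)\in(0,1)$ so small that, by Lemma A.2 with $\kappa=2$, the event $T_r\le2\epsilon n$ implies $\mathcal V^\star>Mn^{-(\alpha-1)/\alpha}$. Then $T_r>2\epsilon n$ with probability at least $1/2$.

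Take $\Delta=\lceil N/(\epsilon n)\rceil\lesssim N/n$, so that $n_\Delta\le\epsilon n$. Lemma C.1 now forces
$$\Delta\log n\,(n/r+i\log^2n)\gtrsim n,$$
which gives the bound on $N$. ∎

## D Upper Bounds

Call observation $j$ *reliable* if $D_j\le\bar\tau^2$. The next lemma adapts local polynomial reproduction [17, Chapter 3] to cell averages.

**Lemma D.1.** *Assume (A1) and let $r=q^d$. Suppose that for each cell $\ell$, the space $\operatorname{col}S$ contains the indicator vector of a set $I_\ell$ of at least $n_0\ge1$ reliable observations lying in that cell. Then*
$$\sup_x\hat k_i(x,x)\lesssim r^{1-\alpha}+1/n_0.$$

*Proof:* By scaling and equivalence of norms, every polynomial $P$ of degree at most $\lfloor\nu\rfloor$ satisfies
$$\sup_Q|\nabla P|\le C_0h^{-1}\sup_Q|P|$$
on every cube $Q$ of side $h$. Fix an integer $q_0\ge\max\{1,2C_0\sqrt d\}$. If $q<q_0$, the claim follows from $\hat k_i(x,x)\le k(x,x)$.

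Otherwise, fix $x$ and a cube $Q\ni x$ made of $q_0^d$ cells, with side $h=q_0/q$. Let $\bar P_\ell$ be the average of $P(x_j)$ over $j\in I_\ell$. Within a cell of $Q$, the polynomial varies by at most $\frac12\sup_Q|P|$. Considering a cell where $|P|$ is maximal, we get
$$|P(x)|\le2\max_{\ell\text{ in }Q}|\bar P_\ell|.$$
By Hahn–Banach, there are numbers $a'_\ell$ with $\sum_\ell|a'_\ell|\le2$ such that $P(x)=\sum_\ell a'_\ell\bar P_\ell$ for all these polynomials.

Put $a=\sum_\ell a'_\ell\mathbf 1_{I_\ell}/|I_\ell|\in\operatorname{col}S$. Then $a^\top Da\le4\bar\tau^2/n_0$. The signed measure $\rho=\delta_x-\sum_ja_j\delta_{x_j}$ is supported in $Q$, has total variation at most $3$, and annihilates polynomials of degree at most $\lfloor\nu\rfloor$. By Taylor's theorem, its Fourier transform satisfies
$$|\hat\rho(\xi)|\lesssim\min\{1,(h|\xi|)^{\lfloor\nu\rfloor+1}\}.$$
Splitting the following integral at $|\xi|=1/h$ gives
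$$\Big\|k(\cdot,x)-\sum_ja_jk(\cdot,x_j)\Big\|_{\mathcal H}^2=\int|\hat\rho(\xi)|^2\gamma(\xi)\,d\xi\lesssim h^{2\nu}\asymp r^{1-\alpha}.$$
Now apply (S1). ∎

Each construction below assigns to every cell a deterministic set of at least $n'$ rows. We take $I_\ell$ to be the reliable observations among those rows that fall in cell $\ell$. By (A3), $|I_\ell|$ is binomial with mean at least $\eta\pi_-n'/r$. Suppose that
$$n'/r\gtrsim\max\{r^{\alpha-1},\ n^{(\alpha-1)/(\alpha+1)}\}.\tag{S5}$$
A Chernoff bound and a union bound over cells then give $|I_\ell|\ge\eta\pi_-n'/(2r)$ for all $\ell$, with high probability. Lemma D.1 yields $\sup_x\hat k_i(x,x)\lesssim r^{1-\alpha}$.

**Proof of Proposition 4.1(b).** We use two constructions.

*(i) One cell per block.* Let $r$ be the largest grid size at most $\min\{i,n^{1/(\alpha+1)}\}$. Assign $\lfloor i/r\rfloor$ blocks to each cell. The action of a block is the indicator of its reliable observations that lie in its assigned cell. The sum of the actions assigned to cell $\ell$ is $\mathbf 1_{I_\ell}$. Here $n'\ge n/(2r)$, so (S5) holds.

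*(ii) One observation per block.* Suppose that $i\ge n^{\alpha/(\alpha+1)}$, and let $r$ be the largest grid size at most $i^{1/\alpha}$. Let each action select the first observation of its block. Then $\operatorname{col}S$ contains every vector supported on these $i$ rows. We assign all of them to every cell, so $n'=i$ and (S5) holds.

One of the two constructions has $r\asymp R$. ∎

**Proof of Proposition 4.3(b).** If $i^{1/\alpha}\ge(n\Delta)^{1/(\alpha+1)}$, use construction (ii) on any $i$ fixed rows.

Otherwise, let $r$ be the largest grid size at most $\min\{i,n^{1/\alpha},(n\Delta)^{1/(\alpha+1)}\}$, and use one column per cell. Split these columns into $\lceil r/\Delta\rceil$ groups of at most $\Delta$. Divide the rows as evenly as possible among the groups, and allow each row to use the columns of its group. Column $\ell$ is $\mathbf 1_{I_\ell}$. Then $n'\gtrsim n\min\{1,\Delta/r\}$, so (S5) holds. ∎

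**Proof of Proposition 5.1.** For the lower bound, apply Lemma A.2 to the full pattern, once with $r\ge2i$ and once with $r\ge n^{1/\alpha}$, using $T_r\le n$.

For the upper bound, let $r$ be the largest grid size at most $\min\{\eta\pi_-i/8,\ n^{1/\alpha}\}$. If there is none, then $i$ is bounded and the prior variance suffices.

Condition (S5) holds with $n'=n$. So, with high probability, each cell contains at least $\eta\pi_-n/(2r)$ reliable observations. After sorting, at most two blocks meet a given cell without lying inside it. They contain at most $2n/i\le\eta\pi_-n/(4r)$ observations.

Let each action be the indicator of the reliable observations in its block. Summing the actions of the blocks inside each cell, we can apply Lemma D.1 with $n_0\gtrsim n/r\ge r^{\alpha-1}$. ∎

## E Exact Constant on the Plateau

Put $\omega_j=1/D_j\le\tau^{-2}$ and $r_n=n^{1/(\alpha+1)}$. By (A1)–(A3), $\mu$ has a density bounded above and below. Let $\varphi_\ell$ be the orthonormal eigenfunctions of $k$ in $L^2(\mu)$, so that $\|\varphi_\ell\|_{\mathcal H}^2=\lambda_\ell^{-1}$. We use three standard facts.

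- The approximation numbers of the Sobolev embedding give $\lambda_\ell\asymp\ell^{-\alpha}$ [20, Section 3.3].
- The Gagliardo–Nirenberg inequality [21] gives $\|h\|_\infty\lesssim\|h\|_{L^2}^{1-1/\alpha}\|h\|_{\mathcal H}^{1/\alpha}$.
- The matrix Chernoff bound [22, Theorem 5.1.1] concerns a sum $Y$ of independent positive semidefinite $r\times r$ matrices, each of norm at most $L$. It states that for every $\theta>0$,
$$\mathbb E\|Y\|\le\tfrac{e^\theta-1}{\theta}\|\mathbb EY\|+\tfrac{L\log r}{\theta}.$$

Apply the second fact to unit vectors of $L^2(\mu)$ in $\operatorname{span}\{\varphi_1,\dots,\varphi_r\}$, which have $\|h\|_{\mathcal H}^2\le\lambda_r^{-1}$. This gives
$$\sup_x\sum_{\ell\le r}\varphi_\ell(x)^2\lesssim r.\tag{S6}$$

**Properties of $\mathcal W$.** The function $\mathcal W$ is convex and nonincreasing. Scaling the $t_\ell$ shows that $\mathcal W(aB)\le\mathcal W(B)/a$ for $0<a\le1$.

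The minimizer for $B=n$ is $t_\ell^*=(\vartheta-\lambda_\ell^{-1})_+$, where $\vartheta$ solves $\sum_\ell t_\ell^*=n$. Hence $\vartheta\asymp r_n^\alpha$, only $O(r_n)$ of the $t_\ell^*$ are nonzero, and
$$\mathcal W(n)=\sum_\ell\min\{\lambda_\ell,\vartheta^{-1}\}\asymp r_n^{1-\alpha}.$$
If $\lambda_\ell\sim\Lambda\ell^{-\alpha}$, write $\vartheta=s^\alpha/\Lambda$. Then $n\sim\frac{\alpha}{\alpha+1}s^{\alpha+1}/\Lambda$ and $\mathcal W(n)\sim\frac{\alpha}{\alpha-1}\Lambda s^{1-\alpha}$. Eliminating $s$ gives the formula in Proposition 4.2.

**Lower bound.** The assumption on $i$ lets us choose $r$ with $r/r_n\to\infty$ and $ir\log n=o(n)$. For $S\in\mathcal P$, put
$$t_\ell=\|\Pi_{D^{1/2}S}\,D^{-1/2}\varphi_\ell(X)\|^2.$$
By (S2), $\operatorname{Var}\langle f,\varphi_\ell\rangle_\mu\ge(\lambda_\ell^{-1}+t_\ell)^{-1}$.

Write $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_r)^\top$. The columns of $D^{1/2}S$ are supported on the disjoint blocks, so
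$$\sum_{\ell\le r}t_\ell\le Z:=\sum_b\Big\|\sum_{j\in B_b}\omega_j\boldsymbol\varphi(x_j)\boldsymbol\varphi(x_j)^\top\Big\|.$$
Consequently,
$$\inf_{S\in\mathcal P}\mathcal V_\mu(S)\ge\mathcal W(Z)-\sum_{\ell>r}\lambda_\ell,$$
and the last sum is $o(\mathcal W(n))$.

Each matrix $\omega_j\boldsymbol\varphi(x_j)\boldsymbol\varphi(x_j)^\top$ has mean $I$, and by (S6) its norm is $O(r)$. The matrix Chernoff bound gives
$$\mathbb EZ\le\tfrac{e^\theta-1}{\theta}\,n+O(ir\log r)/\theta$$
for every $\theta>0$. Hence $\mathbb EZ\le(1+o(1))n$. Jensen's inequality and the scaling property give $\mathbb E\mathcal W(Z)\ge(1-o(1))\mathcal W(n)$.

**Upper bound.** Consider an auxiliary experiment. Draw $f\sim\mathcal{GP}(0,k)$ independently of $(X,D)$, and let $z=f(X)+\varepsilon$ with $\varepsilon\sim N(0,D)$ given $(X,D,f)$. If $S$ is a function of $(X,D)$, then $\hat k_i$ is the conditional covariance of $f$ given $(X,D,S^\top z)$. So $\mathbb E\mathcal V_\mu(S)$ is at most the $L^2(\mu)$ risk of any estimator based on these quantities.

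Fix $\epsilon\in(0,1/4)$. Use construction (i) of Appendix D on the first $\lfloor\epsilon i\rfloor$ blocks, and let $\tilde f$ be the resulting posterior mean. Its posterior variance tends to zero uniformly with high probability, and it never exceeds the prior variance. Therefore
$$\delta_n:=\sup_x\mathbb E\big(f(x)-\tilde f(x)\big)^2\to0.$$

To each $\ell$ with $t_\ell^*>0$, assign $\lceil(1-2\epsilon)t_\ell^*i/n\rceil$ further blocks. This uses at most $(1-2\epsilon)i+O(r_n)\le(1-\epsilon)i$ blocks for large $n$. The blocks assigned to $\ell$ contain a set $I_\ell$ of $n_\ell\ge(1-2\epsilon)t_\ell^*$ rows. Give them the action entries $\omega_j\varphi_\ell(x_j)$. Then
$$\hat f_\ell=\langle\tilde f,\varphi_\ell\rangle_\mu+\frac1{n_\ell}\sum_{j\in I_\ell}\omega_j\varphi_\ell(x_j)\big(z_j-\tilde f(x_j)\big)$$
is a function of $(X,D,S^\top z)$.

Condition on $f$ and on the first $\lfloor\epsilon i\rfloor$ blocks. The summands are then i.i.d. with mean $\langle f-\tilde f,\varphi_\ell\rangle_\mu$. Their second moment is at most
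$$1+\tau^{-2}\int\varphi_\ell^2(f-\tilde f)^2\,d\mu.$$
So $\hat f_\ell$ is conditionally unbiased for $\langle f,\varphi_\ell\rangle_\mu$, with mean squared error at most $v_\ell=(1+\tau^{-2}\delta_n)/n_\ell$.

The coefficient $\langle f,\varphi_\ell\rangle_\mu$ has prior variance $\lambda_\ell$. Multiplying $\hat f_\ell$ by $\lambda_\ell/(\lambda_\ell+v_\ell)$ therefore gives risk at most $(\lambda_\ell^{-1}+v_\ell^{-1})^{-1}$. Estimate all remaining coefficients by zero. For large $n$ we have $v_\ell^{-1}\ge(1-3\epsilon)t_\ell^*$, so
$$\mathbb E\mathcal V_\mu(S)\le\sum_\ell\big(\lambda_\ell^{-1}+(1-3\epsilon)t_\ell^*\big)^{-1}\le\frac{\mathcal W(n)}{1-3\epsilon}.$$
Letting $\epsilon\to0$ completes the proof of Proposition 4.2. ∎
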